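# Multiscale Neural Newsvendor: The Exact Excess Risk at Every Smoothness and Service Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the high-probability minimax excess risk of the feature-based newsvendor problem. The target quantile function is $\beta$-Hölder in $p$ features, and demand is otherwise unrestricted. With underage cost $b$, overage cost $h$, and $m=n\min\{b,h\}/(b+h)$, the best guarantee from $n$ observations at confidence $1-\delta$ has order
$$\min\{b,h\}\,\min\Big\{1,\ m^{-\beta/p}+\sqrt{\log(1/\delta)/m}\Big\}.$$
This improves the main bound of Han, Hu, and Shen (2023) by a power of $n$. It also improves on chaining, which loses a power of the cost ratio in every dimension and a logarithmic factor in the critical dimension $p=2\beta$. We remove both losses for every order of smoothness. The policy is a ReLU network with a tree architecture, selected by penalized empirical cost. The penalty for refining a cell is waived when the data confirm the current fit on that cell. Without retuning, the same policy converges faster when demand is regular near the target quantile.

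## 1. Introduction

A retailer that observes features before ordering should stock a conditional quantile of demand. That quantile has to be learned from past data, and the quality of a learned policy is its expected cost in excess of the optimal cost. We ask how small this excess risk can be made when the retailer knows only that the optimal order is a smooth function of the features.

Han, Hu, and Shen (2023) study empirical risk minimization over deep neural networks (DNNs) in this setting. Their Theorem 2 assumes bounded demand and a $\beta$-Hölder quantile function of $p$ features. With probability $1-\delta$, it bounds the excess risk by a multiple of
$$(b+h)\Big(n^{-\frac{\beta}{2\beta+p}}\log^2 n+\sqrt{\log(1/\delta)/n}\Big).$$
The theorem needs no conditional density, so demand may have atoms or gaps near the quantile.

A better exponent follows from chaining over the Hölder ball, and we take that as the benchmark. It leaves two questions open. First, its constant is proportional to $b+h$, although at high service levels a constant order already has excess risk of order $h$. Second, when $p=2\beta$, each of about $\log n$ scales contributes the same error. This case includes twice differentiable targets with four features.

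We settle both questions. The table shows the leading terms at a fixed confidence level. The last row comes with a matching lower bound.

| | $p<2\beta$ | $p=2\beta$ | $p>2\beta$ |
|---|---|---|---|
| Han et al. (2023) | $(b+h)n^{-\frac{\beta}{2\beta+p}}\log^2n$ | $(b+h)n^{-1/4}\log^2n$ | $(b+h)n^{-\frac{\beta}{2\beta+p}}\log^2n$ |
| Chaining | $(b+h)n^{-1/2}$ | $(b+h)n^{-1/2}\log n$ | $(b+h)n^{-\beta/p}$ |
| This paper | $\sqrt{bh/n}$ | $\sqrt{bh/n}$ | $(b\wedge h)^{1-\beta/p}(b\vee h)^{\beta/p}n^{-\beta/p}$ |

The improvement rests on the convexity of the cost. At scales where the demand distribution is steep on both sides of the quantile, errors are easy to detect. At scales where it is flat on one side, refinement is unnecessary. Only the transition between these two regimes is expensive. The main difficulty arises for $\beta>1$, where the local fits are polynomials. The steep part of a cell may then lie near the zero set of a polynomial and fail to identify the fit. We test each fit on all subcells of a fixed depth. A packing argument shows that the inconclusive cells that still need refinement cost no more in total than a single scale.

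We also give two extensions. The first shows that the same policy attains faster rates under margin conditions. For $p\ge2\beta$, this closes the gap between high-probability and expected rates that Han et al. (2023) leave open. The second retains their polynomial dependence on $p$.

Our estimator differs from theirs, and we make no new claim about unpenalized minimization over fully connected networks. Like theirs, it uses $\beta$ and an upper bound on the Hölder norm. The contribution is theoretical, and all proofs not given in the text are in the appendix.

## 2. Literature Review

The closest work falls into three groups.

The first concerns the data-driven newsvendor. Without features, Levi et al. (2015) and Cheung and Simchi-Levi (2019) identify the role of $\min\{b,h\}/(b+h)$ in the sample complexity. Chen and Ma (2024) obtain a spectrum of rates from the behavior of the demand distribution near its quantile. Ban and Rudin (2019) analyze linear and kernel rules with features, and Han et al. (2023) analyze DNNs. We work in the model of the last paper.

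The second concerns regression with ReLU networks. The fast rates for quantile regression in Padilla et al. (2022) and Luo et al. (2026) assume a lower bound on the conditional density and contain logarithmic factors. Nagler (2026) removes the logarithms for least squares. These results use a curvature of the risk that our model does not provide.

The third concerns multiscale methods. For Lipschitz losses, the entropy integral of Dudley (1967) gives the middle row of the table. Online counterparts are developed by Rakhlin and Sridharan (2015) and Liautaud et al. (2024, 2025). For fixed costs and $p\ne2\beta$, our exponent is therefore classical. The loss at $p=2\beta$ is not only a defect of the entropy integral. Already for $p=2$ and $\beta=1$, uniform deviations over the Hölder ball have order $\sqrt{\log n/n}$ (Ajtai et al. 1984).

We borrow several tools from this literature:

- Sums of corrections with geometrically decreasing amplitudes follow Gaillard and Gerchinovitz (2015) and Liautaud et al. (2024).
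- Penalized dyadic trees appear in Donoho (1997), and square-root cell penalties in Scott and Nowak (2006).
- Multiscale sign tests for quantile curves appear in Dümbgen and Johns (2004).
- Our loss decomposition is a version of the identity of Knight (1998). We treat its two parts separately, as in Mendelson (2015), and bound one of them by bracketing (see Birgé and Massart 1993).

The new ingredients are the waiver of the tree penalty by sign tests and the analysis showing that this waiver removes the sum over scales.

## 3. Multiscale Neural Newsvendor with Feature Data

### 3.1. Feature-Based Newsvendor Problem

We observe $n\ge2$ independent copies $(X_i,D_i)$ of a pair $(X,D)\in[0,1]^p\times[0,\infty)$. For costs $b,h>0$ and $\delta\in(0,1)$, put
$$\rho=\frac b{b+h},\qquad \tau=\min\{\rho,1-\rho\},\qquad m=n\tau,\qquad L=\log(e/\delta).$$
Ordering $q$ against demand $d$ costs $(b+h)\ell(q,d)$, where
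$$\ell(q,d)=\rho(d-q)^++(1-\rho)(q-d)^+ .$$
The optimal policy is the conditional $\rho$-quantile $f=f_\rho$. The excess risk of a bounded policy $g$ is
$$\mathcal R^\rho(g)-\mathcal R^\rho(f_\rho):=(b+h)\,\mathcal E(g),\qquad \mathcal E(g)=\mathbb E\big[\ell(g(X),D)-\ell(f(X),D)\big].$$
This definition requires no moment of $D$. Note that $(b+h)/n=\min\{b,h\}/m$.

We use the Hölder class of Han et al. (2023). Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta>0$. A function lies in $\mathcal H^\beta([0,1]^p,B_0)$ if two conditions hold. Its partial derivatives of order at most $\lfloor\beta\rfloor$ are bounded by $B_0$. Those of order $\lfloor\beta\rfloor$ are Hölder in the Euclidean norm, with exponent $\beta-\lfloor\beta\rfloor$ and constant $B_0$.

**Assumption 1.** $f_\rho\in\mathcal H^\beta([0,1]^p,B_0)$.

We do not assume that demand is bounded or that $X$ has a density. Unless stated otherwise, positive constants $C,c$ depend only on $(\beta,p)$, and $C_\beta$ depends only on $\beta$.

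### 3.2. Newsvendor Solution Using Multiscale Networks

A *cell* of level $k\ge0$ is a dyadic cube of side $2^{-k}$. Cells are half-open, except at the right boundary of $[0,1]^p$, so each level is a partition. For a cell $Q$ of level $k$, write
$$a_Q=a_k=p^\beta B_02^{-k\beta},\qquad n_Q=\#\{i:X_i\in Q\},\qquad v_Q=\sqrt{\tau n_Q},\qquad \|u\|_Q=\sup_Q|u|.$$
Let $\mathcal P$ be the space of polynomials of degree at most $\lfloor\beta\rfloor$, and let $r=\dim\mathcal P$. By Taylor's theorem, there is $\pi_Q^*\in\mathcal P$ with $\|f-\pi_Q^*\|_Q\le a_Q$.

Let $J$ be the smallest positive integer with $2^J\ge4p\lfloor\beta\rfloor^2$. Let $\operatorname{sub}(Q)$ be the set of descendants of $Q$ exactly $J$ levels below it. By Markov's inequality for derivatives of polynomials, any $\pi\in\mathcal P$ oscillates by at most $2p\lfloor\beta\rfloor^22^{-J}\|\pi\|_Q$ on such a subcell. Hence
$$\pm\pi\ge\tfrac12\|\pi\|_Q\ \text{ throughout some }Q'\in\operatorname{sub}(Q),\text{ for one of the two signs.}\tag{1}$$

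**Tree policies.** A *tree* $T$ is the set of cells produced from the root $[0,1]^p$ by repeatedly splitting a cell into its $2^p$ children. It contains both the split cells and the leaves. Only cells of level below $K=\lceil\beta^{-1}\log_2n\rceil$ may be split.

Let $A=3+2^{\beta+1}$. For each $Q$, fix an $a_Q$-net $\mathcal U_Q$ inside the ball $\{u\in\mathcal P:\|u\|_Q\le Aa_Q\}$. By the volume bound, we may take $|\mathcal U_Q|\le M:=(2A+1)^r$. A *tree policy* consists of a tree and a correction $u_Q\in\mathcal U_Q$ for each of its cells. It orders
$$g=\sum_{Q\in T}u_Q\mathbf 1_Q .$$
For any cell $Q$, let $g_Q\in\mathcal P$ be the sum of the corrections attached to the cells of $T$ that contain $Q$. Then
$$\|g-g_Q\|_Q\le A_1a_Q,\qquad A_1=A/(2^\beta-1).\tag{2}$$

**Selection.** For $\pi\in\mathcal P$, define
$$\operatorname{mar}(Q,\pi)=\min_{Q'\in\operatorname{sub}(Q)}\min\Big\{\sum_{X_i\in Q'}\big(\mathbf 1\{D_i\le\pi(X_i)+6a_Q\}-\rho\big),\ \sum_{X_i\in Q'}\big(\rho-\mathbf 1\{D_i<\pi(X_i)-6a_Q\}\big)\Big\}.$$
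A large margin means that, on every subcell, $\pi+6a_Q$ clearly exceeds the target service level and $\pi-6a_Q$ clearly misses it.

Call a tree policy *admissible* if $v_Q\ge1$ for every split cell. We choose $\hat g$ to minimize, over admissible policies,
$$\sum_{i=1}^n\ell(g(X_i),D_i)+\operatorname{pen}(g),\qquad \operatorname{pen}(g)=\sum_{Q\text{ split}}a_Q\big(\lambda v_Q-\operatorname{mar}(Q,g_Q)\big)^+ .\tag{3}$$
The constant $\lambda=\lambda(\beta,p)$ is fixed in the proof of Theorem 1. Dynamic programming over the pairs $(Q,g_Q)$ solves (3) exactly. There are $O((2^pM)^{K+1})$ such pairs, which is polynomial in $n$ for fixed $(\beta,p)$, although the exponent is large.

**Lemma 1 (Network Realization).** *Using only the observed features, each tree policy $g$ can be converted into a ReLU network $\operatorname{Net}(g)$ with depth at most $C\log n$ and at most $C|T|\log n$ nonzero weights. Under Assumption 1, for each $t\ge0$, with probability at least $1-e^{-t}$, all $g$ satisfy*
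$$n\mathcal E(\operatorname{Net}(g))\le n\mathcal E(g)+C_\beta a_0(1+t).$$

Our policy is $\hat f=\operatorname{Net}(\hat g)$. An admissible tree splits at most $m$ cells per level, so $\hat f$ has $O((1+m)\log^2n)$ nonzero weights. It does not depend on $\delta$.

## 4. Theoretical Guarantees: Exact Non-Asymptotic Excess Risk Bounds

### 4.1. High-Probability Bound for Excess Risk

We first separate the empirical cost into a nonnegative part and a linear part. Set $\zeta_i=1$ if $D_i<f(X_i)$ and $\zeta_i=0$ if $D_i>f(X_i)$. Break ties by independent randomization so that $\mathbb P(\zeta_i=1\mid X_i)=\rho$. These labels appear only in the analysis. Define
$$V_i(q)=\zeta_i(D_i-q)^++(1-\zeta_i)(q-D_i)^+,\qquad V(g)=\sum_iV_i(g(X_i)),\qquad \Xi(g)=\sum_i(\zeta_i-\rho)g(X_i).$$

**Lemma 2.** *Each $V_i$ is nonnegative, convex, and 1-Lipschitz, and it vanishes at $f(X_i)$. For every fixed bounded $g$,*
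$$\sum_i\big[\ell(g(X_i),D_i)-\ell(f(X_i),D_i)\big]=V(g)+\Xi(g-f),\qquad \mathbb EV(g)=n\mathcal E(g).$$

This follows from the identity $\ell(q,D_i)=V_i(q)+(\zeta_i-\rho)(q-D_i)$, which is checked separately for the two values of $\zeta_i$. The multipliers $\zeta_i-\rho$ have variance at most $\tau$. This is how $m$ comes to replace $n$.

#### 4.1.1. Stochastic Error: A Distribution-Dependent Bound

For $t\ge0$, we measure the steepness of the demand distribution on each side of the quantile by
$$\psi^+(x,t)=\mathbb P(D\le f(x)+t\mid X=x)-\rho,\qquad \psi^-(x,t)=\rho-\mathbb P(D<f(x)-t\mid X=x).$$
For a cell of level below $K$, put $s_Q^\pm=\sum_{X_i\in Q}\psi^\pm(X_i,4a_Q)$. For all other cells, put $s_Q^\pm=0$. Let
$$s_Q=\min\{s_Q^+,s_Q^-\},\qquad \sigma_Q=\min_{Q'\in\operatorname{sub}(Q)}s_{Q'} .$$
The functions $\psi^\pm$ are nonnegative and nondecreasing in $t$, with $\psi^+\le1-\rho$ and $\psi^-\le\rho$. Therefore
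$$\sum_{Q'\text{ child of }Q}s_{Q'}\le s_Q,\qquad \sigma_Q\le s_Q\le v_Q^2.\tag{4}$$
The *reference tree* $T^\circ$ is grown from the root by splitting $Q$ exactly when $s_Q>v_Q$. Its complexity is
$$\mathfrak C=\sum_{Q\in T^\circ}a_Qv_Q\min\{1,v_Q/\sigma_Q\},$$
where the minimum equals 1 if $\sigma_Q=0$. Chaining would charge $a_Qv_Q$ for every cell. The quantity $\mathfrak C$ omits the cells below the reference tree and discounts those whose subcells are all steep. It depends on the data only through the features.

**Theorem 1 (Distribution-Dependent Bound).** *Under Assumption 1, with probability at least $1-\delta$,*
$$\mathcal R^\rho(\hat f)-\mathcal R^\rho(f_\rho)\le C\min\{b,h\}\Big(\frac{\mathfrak C}m+B_0\sqrt{\frac Lm}+B_0\frac Lm\Big).$$
*The expected excess risk is at most $C\min\{b,h\}(\mathbb E\,\mathfrak C+B_0)/m$.*

#### 4.1.2. Complexity of the Reference Tree and Worst-Case Bound

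**Proposition 1.** *For every demand distribution and every configuration of the features,*
$$\mathfrak C\le CB_0\big(m^{1/2}+m^{1-\beta/p}\big).$$

When $p=2\beta$, the whole reference tree thus costs no more than a constant times the undiscounted charge $a_0\sqrt m$ of its root. Substituting Proposition 1 into Theorem 1 gives the main result.

**Theorem 2 (High-Probability Bound for Excess Risk).** *Let $\beta>0$, $p\ge1$, $b,h>0$, $n\ge2$, and $\delta\in(0,1)$. Under Assumption 1, with probability at least $1-\delta$,*
$$\mathcal R^\rho(\hat f)-\mathcal R^\rho(f_\rho)\le CB_0\min\{b,h\}\Big(m^{-\beta/p}+\sqrt{\frac{\log(e/\delta)}m}+\frac{\log(e/\delta)}m\Big),$$
*where $C$ depends only on $\beta$ and $p$.*

### 4.2. Matching Lower Bound: The Optimal Rate

Write
$$\Psi=B_0\min\{b,h\}\min\big\{1,\ m^{-\beta/p}+\sqrt{L/m}\big\}.$$

**Theorem 3 (Lower Bound for Excess Risk).** *Let $\delta\le1/8$. For every data-driven policy, possibly randomized, some distribution satisfying Assumption 1 makes the excess risk at least $c\Psi$ with probability greater than $\delta$. This distribution has uniform features and demand in $[0,B_0]$.*

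These distributions also satisfy the assumptions of Theorem 2 in Han et al. (2023).

**Corollary 1.** *For $\delta\le1/8$, the smallest excess risk that can be guaranteed with probability $1-\delta$, uniformly under Assumption 1, lies between $c\Psi$ and $C\Psi$.*

If $m^{-\beta/p}+\sqrt{L/m}\le1$, the upper bound follows from Theorem 2. Otherwise, always order $B_0$ when $b\ge h$ and $0$ when $b<h$. Since $0\le f\le B_0$, this policy has excess risk at most $B_0\min\{b,h\}$.

## 5. Extensions and Further Discussions

### 5.1. Faster Rates for Regular Demand

Theorem 1 improves on the worst case when the steepness is controlled. The policy is unchanged and does not know which condition holds. For $\gamma\ge0$, let
$$\alpha(\gamma)=\frac{\beta(1+\gamma)}{p+2\beta\gamma}.$$

**Theorem 4 (Adaptation to the Demand Distribution).** *Suppose that Assumption 1 holds and $m\ge1$. The constants below may also depend on $\gamma$ and $\kappa>0$.*

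*(i) Let $p\ge2\beta$. Suppose that, for one fixed sign, $\psi^\pm(x,t)\le\kappa\tau(t/B_0)^\gamma$ for almost all $x$ and all $t>0$. Then, with probability at least $1-\delta$, the excess risk of $\hat f$ is at most*
$$CB_0\min\{b,h\}\big(m^{-\alpha(\gamma)}+\sqrt{L/m}+L/m\big).$$

*(ii) Let $p<2\beta$ and $\gamma\ge1$. Suppose that $X$ has a density bounded below by $\kappa$. Suppose also that, for both signs, $\psi^\pm(x,t)\ge\kappa\tau(t/B_0)^\gamma$ for almost all $x$ and all $t\in[0,B_0]$. Then the expected excess risk of $\hat f$ is at most $CB_0\min\{b,h\}\,m^{-\alpha(\gamma)}$.*

For fixed costs and $B_0$, the condition in (i) holds with $\gamma=1$ when the conditional density is uniformly bounded near the quantile. This is the situation that motivates the local quadratic condition of Han et al. (2023). For $p\ge2\beta$, their expected rate $n^{-2\beta/(2\beta+p)}$ is therefore attainable with high probability and without logarithms. At $p=2\beta$, we have $\alpha(\gamma)=1/2$ for every $\gamma$.

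### 5.2. Dependence on the Feature Dimension

Our proof of Theorem 2 gives a constant that grows at least exponentially in $p$. When $p\le2\beta$, this constant is bounded in terms of $\beta$ alone. For larger $p$, a simpler policy has a polynomial prefactor.

**Proposition 2.** *Suppose that Assumption 1 holds, $p>2\beta$, and $m\ge r$. Let $K'$ be the largest integer with $r2^{K'p}\le m$. Let $\tilde g$ minimize the unpenalized empirical cost over all policies on the complete tree of depth $K'$. Then $\operatorname{Net}(\tilde g)$ satisfies the bound of Theorem 2 with $C=C_\beta p^\beta$.*

The factor $p^\beta$ is at most the factor $p^{\lfloor\beta\rfloor+1}$ in the leading term of Han et al. (2023). Unlike theirs, it also multiplies the confidence terms. We do not claim that it is optimal.

## 6. Conclusion

Under smoothness of the target quantile alone, we have identified the minimax excess risk jointly in the sample size, the two costs, and the confidence level. The costs act through the scale $\min\{b,h\}$ and the effective sample size $m$. No logarithm appears in the critical dimension, whatever the order of smoothness. It remains open whether a network trained by gradient descent can attain the same guarantee.

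# Appendix to "Multiscale Neural Newsvendor"

## EC.1. Auxiliary Results

Write $\mathbb E_X$ for expectation conditional on $X_1,\dots,X_n$. Under this conditioning, the $\zeta_i$ are independent Bernoulli$(\rho)$ variables.

**Lemma EC.1.** *(a) If $S$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^{\mathbb ES/2-S}\le1$ and $\mathbb Ee^{S-2\mathbb ES}\le1$.*

*(b) Suppose that, given the features, $\Phi$ is a function of $\zeta_1,\dots,\zeta_n$ that changes by at most $\Delta$ when one label is flipped. Then $\Phi\le\mathbb E_X\Phi+\Delta(\sqrt{2mt}+t)$ with conditional probability at least $1-e^{-t}$.*

*Proof.* Part (a) follows from $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$.

For (b), the Doob martingale of $\Phi$ has increments $c_i(\zeta_i-\rho)$, where $c_i$ is predictable and $|c_i|\le\Delta$. The increments are bounded by $\Delta$, and their conditional variances sum to at most $\Delta^2m$. By Freedman (1975), a deviation larger than $y$ has probability at most $\exp(-y^2/(2\Delta^2m+2\Delta y/3))$. This gives the claim. ∎

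**Lemma EC.2 (Nonnegative Part).** *With probability at least $1-e^{-t}$, every tree policy $g$, with tree $T$, satisfies*
$$n\mathcal E(g)\le2V(g)+C_\beta\Big(r\sum_{Q\in T}a_Q+a_0t\Big).$$

*Proof.* Let $T_k$ and $g^{(k)}$ be the truncations of $T$ and $g$ to levels at most $k$. Set $g^{(-1)}=0$ and $a_{-1}=2^\beta a_0$. The intervals
$$H_k(x)=\big[g^{(k)}(x)-A_1a_k,\ g^{(k)}(x)+A_1a_k\big],\qquad k\ge-1,$$
are nested, because $A_1a_{k-1}=Aa_k+A_1a_k$. They shrink to $g(x)$, and $H_{-1}(x)$ contains $f(x)$. At step $k$, each endpoint moves by at most $2Aa_k$. Hence the variables
$$Y_{ik}=\min_{H_k(X_i)}V_i-\min_{H_{k-1}(X_i)}V_i$$
lie in $[0,2Aa_k]$ and satisfy $\sum_{k\ge0}Y_{ik}=V_i(g(X_i))$. Moreover, $Y_{ik}$ depends on the policy only through its truncation at level $k$.

There are at most $(2M)^j$ policies with $j$ cells. To see this, list the cells in breadth-first order and record each correction and whether the cell is split. So for each $k$, the weights $(4M)^{-|T_k|}$ sum to at most 1 over all truncated policies. By Lemma EC.1(a) and a union bound, with probability at least $1-e^{-t}$,
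$$\sum_i\big(\tfrac12\mathbb EY_{ik}-Y_{ik}\big)\le2Aa_k\big(|T_k|\log(4M)+(k+1)\log2+t\big)$$
for all $k$ and all policies. Now sum over $k$, using $\sum_ka_k|T_k|=(1-2^{-\beta})^{-1}\sum_{Q\in T}a_Q$ and $\log(4M)\le C_\beta r$. ∎

To control the linear part, let $\xi_Q$ be the supremum of $|\Xi(u)|$ over all functions $u$ that vanish outside $Q$, satisfy $|u|\le1$, and agree with an element of $\mathcal P$ on each cell of $\operatorname{sub}(Q)$.

The vectors $(u(X_i))_{X_i\in Q}$ have Euclidean norm at most $\sqrt{n_Q}$ and lie in a subspace of dimension at most $r2^{Jp}$. Projecting $(\zeta_i-\rho)$ onto this subspace gives
$$\mathbb E_X\xi_Q^2\le r2^{Jp}v_Q^2.\tag{EC.1}$$
The variable $\xi_Q$ depends only on the labels in $Q$. It changes by at most 1 when one of them is flipped.

**Lemma EC.3 (Maximum over Subtrees).** *Given $C_1>0$, put $C'=C_1\sqrt{r2^{Jp}}/(1-2^{-\beta})$ and $C_2=2^{p/2}C'$. For a cell $R$ of level at most $K$, let*
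$$Z_R=\max_S\sum_{Q\in S}a_Q(C_1\xi_Q-C_2v_Q).$$
*The maximum is over sets $S$, possibly empty, of cells in $R$ of level below $K$ that are closed under taking ancestors within $R$. Then $(\mathbb E_XZ_R^2)^{1/2}\le C'a_Rv_R$.*

*Proof.* We use induction upward from level $K$, where $Z_R=0$. Let $U=\sum Z_{R'}$, with the sum over the children of $R$. Then
$$Z_R=\big(a_R(C_1\xi_R-C_2v_R)+U\big)^+ .$$
The $Z_{R'}$ are conditionally independent, and $\sum v_{R'}^2=v_R^2$. The induction hypothesis therefore gives
$$\mathbb E_XU\le C_2a_Rv_R,\qquad \operatorname{Var}_XU\le(2^{-\beta}C'a_Rv_R)^2 .$$
Thus $Z_R\le C_1a_R\xi_R+|U-\mathbb E_XU|$. By (EC.1), the conditional $L^2$ norm of the right side is at most $(C_1\sqrt{r2^{Jp}}+2^{-\beta}C')a_Rv_R=C'a_Rv_R$. ∎

## EC.2. Proofs for Sections 3 and 4

### EC.2.1. High-Probability Bound

**Proof of Lemma 1.** For $0<\varepsilon<2^{-K}$, let $\Omega_\varepsilon$ be the set of points with some coordinate in an interval $(j2^{-K}-\varepsilon,\,j2^{-K})$, $1\le j<2^K$. Choose $\varepsilon$ so small that $\Omega_\varepsilon$ contains no $X_i$.

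Let $\nu$ be the law of $X$. Because the sets $\Omega_\varepsilon$ are nested, those of mass greater than $t/n$ all contain a common set of mass at least $t/n$. The sample misses that set with probability at most $e^{-t}$. So the chosen set satisfies $\nu(\Omega_\varepsilon)\le t/n$ with probability at least $1-e^{-t}$.

For $Q\in T$, let $\bar Q$ be the closed box obtained from $Q$ by decreasing each right endpoint other than 1 by $\varepsilon$. The function
$$\chi_Q(x)=\big(1-\operatorname{dist}_{\ell_1}(x,\bar Q)/\varepsilon\big)^+$$
is a ReLU network with $O(p)$ weights. It equals $\mathbf 1_Q$ outside $\Omega_\varepsilon$.

By Proposition 3 of Yarotsky (2017), multiplication on a bounded square can be approximated within $\eta$ by a ReLU network of depth and size $O(\log(1/\eta))$. In coordinates rescaled to $Q$, the coefficients of $u_Q$ are at most $Ca_Q$. Hence a network of depth and size $C\log n$ approximates $u_Q$ on $Q$ within $a_Q/n$.

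Clip this network to $[-Aa_Q\chi_Q,Aa_Q\chi_Q]$, sum over $Q\in T$, and clip the sum to $[0,B_0]$. Both clippings are ReLU operations, and the result is $\operatorname{Net}(g)$. It differs from the clipping of $g$ to $[0,B_0]$ by at most $C_\beta a_0/n$ outside $\Omega_\varepsilon$, and by at most $B_0$ inside. By Lemma 2, clipping $g$ to $[0,B_0]$ does not increase $\mathcal E$. Since $\ell$ is 1-Lipschitz, the claim follows. ∎

**Proof of Theorem 1.** Let $I^\circ$ be the set of split cells of $T^\circ$, and let $\mathcal L$ be its set of leaves. Let $\hat T$ be the tree of $\hat g$, and let $\hat I$ be its set of split cells.

By (4), every $Q\in I^\circ$ has $v_Q>1$ and $\sigma_Q\le v_Q^2$. Every $R\in\mathcal L$ has $\sigma_R\le s_R\le v_R$. Thus policies on $T^\circ$ are admissible, and
$$\sum_{Q\in I^\circ}a_Q+\sum_{R\in\mathcal L}a_Rv_R\le\mathfrak C.\tag{EC.2}$$
Steps 1–5 below hold for every realization of the data.

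*Step 1: Bounds on the margin.* For $t\ge0$, define
$$N_Q^+(t)=\#\{i:X_i\in Q,\ \zeta_i=0,\ D_i\le f(X_i)+t\},$$
$$N_Q^-(t)=\#\{i:X_i\in Q,\ \zeta_i=1,\ D_i\ge f(X_i)-t\}.$$
Then
$$\begin{aligned}\sum_{X_i\in Q}\big(\mathbf 1\{D_i\le f(X_i)+t\}-\rho\big)&=N_Q^+(t)+\Xi(\mathbf 1_Q),\\ \sum_{X_i\in Q}\big(\rho-\mathbf 1\{D_i<f(X_i)-t\}\big)&=N_Q^-(t)-\Xi(\mathbf 1_Q).\end{aligned}\tag{EC.3}$$
Put $N_Q^\pm=N_Q^\pm(4a_Q)$ at levels below $K$, and $N_Q^\pm=0$ otherwise, so that $\mathbb E_XN_Q^\pm=s_Q^\pm$. Let $\underline N_Q$ be the minimum of $N_{Q'}^\pm$ over both signs and all $Q'\in\operatorname{sub}(Q)$. For such $Q'$ we have $|\Xi(\mathbf 1_{Q'})|\le\xi_Q$. Monotonicity of the indicators and (EC.3) give
$$\operatorname{mar}(Q,\pi)\ge\underline N_Q-\xi_Q\qquad\text{whenever }\|\pi-f\|_Q\le2a_Q.\tag{EC.4}$$

In the other direction, every $\pi\in\mathcal P$ satisfies
$$\operatorname{mar}(Q,\pi)\le\min\{N_Q^+(21a_Q),N_Q^-(21a_Q)\}+\xi_Q.\tag{EC.5}$$
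If $\|\pi-\pi_Q^*\|_Q\le14a_Q$, then $\|\pi-f\|_Q\le15a_Q$, and (EC.5) follows from (EC.3). Otherwise, (1) provides a subcell $Q'$ on which either $\pi-6a_Q>f$ throughout or $\pi+6a_Q<f$ throughout. In the first case, the second sum in the margin is at most $-\Xi(\mathbf 1_{Q'})$. In the second case, the first sum is at most $\Xi(\mathbf 1_{Q'})$. In both cases the margin is at most $\xi_Q$.

*Step 2: A comparison policy.* For each $R\in\mathcal L$, choose a sign with $s_R^\pm=s_R$, and write $N_R$ for the corresponding count $N_R^\pm$. Assign the target polynomial $\pi_Q^*$ to each $Q\in I^\circ$. Assign the target $\pi_R^*\pm2a_R$, with the chosen sign, to each $R\in\mathcal L$.

We construct a policy $g^\circ$ on $T^\circ$ from the root downward, so that $g_Q^\circ$ is within $a_Q$ of its target on $Q$. By induction, the partial sum inherited by $Q$ is within $2^{\beta+1}a_Q$ of $f$ on $Q$. This also holds for the empty sum inherited by the root. The target is therefore within $Aa_Q$ of the inherited sum, so a suitable $u_Q\in\mathcal U_Q$ exists. We obtain
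$$\|g_Q^\circ-f\|_Q\le2a_Q\ \text{ for }Q\in I^\circ,\qquad 0\le\pm(g^\circ-f)\le4a_R\ \text{ on }R\in\mathcal L.$$
On a leaf of level below $K$, only the observations counted by $N_R$ contribute to $V(g^\circ)$, and each contributes at most $4a_R$. The leaves of level $K$ contribute at most $4na_K\le4a_0$ in total. Together with (EC.4), this gives
$$V(g^\circ)+\operatorname{pen}(g^\circ)\le4a_0+4\sum_{R\in\mathcal L}a_RN_R+\sum_{Q\in I^\circ}a_Q(\lambda v_Q+\xi_Q-\underline N_Q)^+.\tag{EC.6}$$

*Step 3: The linear part.* Let $F$ be the set of $Q\in I^\circ$ such that, for some sign, $\pm(\hat g-f)\ge4a_Q$ throughout some $Q'\in\operatorname{sub}(Q)$. Fix one such sign and subcell for each $Q\in F$.

Every observation counted by the corresponding $N_{Q'}^\pm$ satisfies
$$V_i(\hat g(X_i))\ge4(a_Q-a_{Q'})\ge4(1-2^{-\beta})a_Q .$$
For a given $i$, the cells $Q$ that count it have distinct levels. Their amplitudes $a_Q$ therefore sum to at most $(1-2^{-\beta})^{-1}$ times the largest one. With $c_0=(1-2^{-\beta})^2$, it follows that
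$$c_0\sum_{Q\in F}a_Q\underline N_Q\le\tfrac12V(\hat g).\tag{EC.7}$$

For $Q$ in the tree $\hat T\cup T^\circ$, put $e_Q=\hat g_Q-g_Q^\circ$. If $Q\in I^\circ$, then (2) and Step 2 give $\|\hat g-f-e_Q\|_Q\le(A_1+2)a_Q$. If moreover $Q\notin F$, then (1) forces $\|e_Q\|_Q\le2(A_1+6)a_Q$.

Define $\tilde e_Q=0$ for $Q\in I^\circ\setminus F$, and $\tilde e_Q=e_Q$ otherwise. On each leaf $Q$ of $\hat T\cup T^\circ$ we have $\hat g-g^\circ=\tilde e_Q$. Telescoping gives
$$\hat g-g^\circ=\tilde e_{\rm root}+\sum_{Q\in\hat I\cup I^\circ}\ \sum_{Q'\text{ child of }Q}(\tilde e_{Q'}-\tilde e_Q)\mathbf 1_{Q'} .$$
Each increment is bounded by $C_\beta a_{Q'}$, because $\|e_{Q'}-e_Q\|_{Q'}\le2Aa_{Q'}$ and only small polynomials were replaced by zero. We apply $\Xi$ to this sum in three groups.

- If $Q\in F\cup(\hat I\setminus I^\circ)$, its whole inner sum contributes at most $C_\beta a_Q\xi_Q$.
- If $Q\in I^\circ\setminus F$, an increment vanishes unless $Q'\in F\cup\mathcal L$. In that case it contributes at most $C_\beta a_{Q'}\xi_{Q'}$.
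- The root term vanishes unless the root lies in $F\cup\mathcal L$. In that case it contributes at most $2Aa_0\xi_{\rm root}$.

Hence, for some $C_1\ge2$ that depends only on $\beta$,
$$|\Xi(\hat g-g^\circ)|\le(C_1-1)\Big(\sum_{Q\in F}+\sum_{Q\in\mathcal L}+\sum_{Q\in\hat I\setminus I^\circ}\Big)a_Q\xi_Q.\tag{EC.8}$$
The constant $C_1$ does not depend on $\lambda$. We take $C_2$ from Lemma EC.3 and set $\lambda=C_2+1$.

*Step 4: The penalty below the reference tree.* Each $Q\in\hat I\setminus I^\circ$ lies in a unique $R\in\mathcal L$, and this $R$ has level below $K$.

Consider first the cells $Q\subseteq R$ with $21a_Q\le4a_R$, and apply (EC.5) with the sign chosen for $R$. At each level, the counts $N_Q^\pm(21a_Q)$ sum to at most $N_R$. Their total over all levels, weighted by $a_Q$, is at most $Ca_RN_R$.

The remaining cells $Q\subseteq R$ are bounded in number, and each has $a_Qv_Q\le a_Rv_R$. For these we use only that the penalty is nonnegative. Therefore
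$$\operatorname{pen}(\hat g)\ge\sum_{Q\in\hat I\setminus I^\circ}a_Q(\lambda v_Q-\xi_Q)-C\sum_{R\in\mathcal L}a_R(N_R+v_R).\tag{EC.9}$$

*Step 5: Combining the bounds.* By Lemma 2 and the minimality of $\hat g$,
$$V(\hat g)\le V(g^\circ)+\operatorname{pen}(g^\circ)-\operatorname{pen}(\hat g)+|\Xi(\hat g-g^\circ)| .$$
Insert (EC.6)–(EC.9), and use $v_Q\ge1$ for $Q\in\hat I$. This yields
$$\begin{aligned}\tfrac12V(\hat g)+\sum_{Q\in\hat I\setminus I^\circ}a_Q\le{}&4a_0+C\sum_{R\in\mathcal L}a_R(N_R+\xi_R+v_R)+\sum_{Q\in\hat I\setminus I^\circ}a_Q(C_1\xi_Q-C_2v_Q)\\&+2\sum_{Q\in I^\circ}a_Q(C_1\xi_Q+\lambda v_Q-c_0\underline N_Q)^+ .\end{aligned}$$
The cells of $\hat I$ inside a leaf $R$ are closed under taking ancestors within $R$. So the sum over $\hat I\setminus I^\circ$ on the right is at most $\sum_{R\in\mathcal L}Z_R$. Also $\underline N_Q\ge\sigma_Q/2-G_Q$, where
$$G_Q=\sum_{Q'\in\operatorname{sub}(Q)}\sum_\pm\big(s_{Q'}^\pm/2-N_{Q'}^\pm\big)^+ .$$
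Using (EC.2) and $\sum_{\hat T}a_Q\le a_0+2^p\sum_{\hat I}a_Q$, we conclude that
$$V(\hat g)+\sum_{Q\in\hat T}a_Q\le C(\mathfrak C+a_0+W_1+W_2+W_3),\tag{EC.10}$$
where
$$W_1=\sum_{Q\in I^\circ}a_Q\big(C_1\xi_Q+\lambda v_Q-c_0\sigma_Q/2\big)^++\sum_{R\in\mathcal L}(a_R\xi_R+Z_R),$$
$$W_2=\sum_{Q\in I^\circ}a_QG_Q,\qquad W_3=\sum_{R\in\mathcal L}a_RN_R .$$

*Step 6: Concentration.* Condition on the features. This fixes $T^\circ$ and the signs of its leaves. Each of the next three displayed bounds holds with conditional probability at least $1-e^{-t}$.

For $Y\ge0$ and $y>0$, we have $(Y-y)^+\le\min\{Y,Y^2/y\}$. With (EC.1), Lemma EC.3, and (EC.2), this gives $\mathbb E_XW_1\le C\mathfrak C$. Flipping one label affects only one $\xi_Q$ per level, so it changes $W_1$ by at most $C\sum_ka_k\le Ca_0$. By Lemma EC.1(b),
$$W_1\le C\mathfrak C+Ca_0(\sqrt{mt}+t).$$

By Lemma EC.1(a), each term $Y=(s_{Q'}^\pm/2-N_{Q'}^\pm)^+$ satisfies $\mathbb E_Xe^Y\le2$. For a fixed level and sign, these terms are independent. Suppose that $I^\circ$ has $j_k$ cells of level $k$. The corresponding terms of one sign then sum to at most $(2^{Jp}j_k+k+2)\log2+t$, except with probability $2^{-k-2}e^{-t}$. A union bound over levels and signs, together with (EC.2), gives
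$$W_2\le C\mathfrak C+Ca_0(1+t).$$

Finally, $W_3$ is a sum of independent variables in $[0,a_0]$, with mean $\sum_Ra_Rs_R\le\mathfrak C$. By Lemma EC.1(a),
$$W_3\le2\mathfrak C+a_0t .$$

Take $t=\log(5/\delta)$, and combine these three bounds with (EC.10), Lemma EC.2, and Lemma 1. With probability at least $1-\delta$,
$$n\mathcal E(\hat f)\le C\big(\mathfrak C+B_0\sqrt{mL}+B_0L\big).$$
Multiplying by $(b+h)/n=\min\{b,h\}/m$ proves the first claim. For the second claim, use $\mathbb E_XW_1\le C\mathfrak C$ directly. The other four bounds are linear in $t$, and integrating their tails gives $n\,\mathbb E\mathcal E(\hat f)\le C(\mathbb E\,\mathfrak C+B_0)$. ∎

**Proof of Proposition 1.** Write $w_Q=a_Qv_Q$, so that $w_{\rm root}=a_0\sqrt m$. If $m<1$, then $T^\circ$ is the root alone and the claim holds. Assume $m\ge1$. By the Cauchy–Schwarz inequality,
$$\sum_{Q\text{ of level }k}v_Q\le\sqrt{2^{kp}m},\qquad \mathfrak C\le a_0\sqrt m+2^{p/2}\sum_{Q\in I^\circ}w_Q.\tag{EC.11}$$

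*Case $p<2\beta$.* The series $\sum_ka_k\sqrt{2^{kp}m}$ is at most $Ca_0\sqrt m$.

*Case $p>2\beta$.* Split cells have $v_Q\le v_Q^2$, so level $k$ contributes at most $a_k\min\{\sqrt{2^{kp}m},m\}$ to the last sum in (EC.11). Dividing the levels at $2^{kp}=m$ gives the bound $Ca_0m^{1-\beta/p}$.

*Case $p=2\beta$.* For $Q\in I^\circ$ and a child $Q'$, put $q_{Q'}=n_{Q'}/n_Q$. Since $2^{-\beta}=2^{-p/2}$,
$$w_Q-\sum_{Q'}w_{Q'}=\frac{w_Q}2\sum_{Q'}\big(\sqrt{q_{Q'}}-2^{-p/2}\big)^2\ge0.\tag{EC.12}$$
These differences telescope:
$$\sum_{Q\in I^\circ}\Big(w_Q-\sum_{Q'}w_{Q'}\Big)+\sum_{R\in\mathcal L}w_R=w_{\rm root}.\tag{EC.13}$$

Let $\theta=2^{-\beta/2}$. Call $Q\in I^\circ$ *balanced* if $q_{Q'}\ge\theta2^{-p}$ for all its children. Call every other cell of $T^\circ$, including each leaf, *exceptional*. For an unbalanced split cell, the difference (EC.12) is at least $2^{-p-1}(1-\sqrt\theta)^2w_Q$. By (EC.13), the exceptional cells have total weight at most $Cw_{\rm root}$.

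Call $Q\in T^\circ$ *regular* if $Q$ and all its descendants within $J$ levels are balanced cells of $I^\circ$. If $Q$ is not regular, a path of at most $J$ steps through balanced cells leads from $Q$ to an exceptional cell. That cell has weight at least $cw_Q$, and it is reached in this way from at most $J+1$ cells. Hence
$$\sum_{Q\in T^\circ\text{ not regular}}w_Q\le Cw_{\rm root}.\tag{EC.14}$$

For $Q\in I^\circ$, put $y_Q=a_Qv_Q^2/s_Q$, and note that $y_Q\le w_Q$. If $Q$ is regular, then balance, the harmonic–arithmetic mean inequality, and (4) give
$$\sum_{Q'\text{ child of }Q}y_{Q'}\ \ge\ 2^{-\beta}\theta2^{-p}a_Qv_Q^2\sum_{Q'}\frac1{s_{Q'}}\ \ge\ \theta2^{p-\beta}y_Q=2^{\beta/2}y_Q .$$
Summing over the regular cells and using (EC.14) for the others, we get
$$\sum_{I^\circ}y_Q\le2^{-\beta/2}\sum_{I^\circ}y_Q+Cw_{\rm root},\qquad\text{so that}\qquad\sum_{I^\circ}y_Q\le Cw_{\rm root}.$$

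For a regular $Q$, let $Q'\in\operatorname{sub}(Q)$ attain $\sigma_Q=s_{Q'}$. Balance gives $a_Qv_Q^2/\sigma_Q\le Cy_{Q'}$, and distinct cells $Q$ give distinct cells $Q'$. So the regular cells contribute at most $Cw_{\rm root}$ to $\mathfrak C$. By (EC.14), so do the others. ∎

### EC.2.2. Lower Bound

**Proof of Theorem 3.** For $0<\epsilon\le\tau/8$ and $\omega\in\{0,1\}$, let $Y$ be Bernoulli with mean $1-\rho+(2\omega-1)\epsilon$. Both of these laws have variance at least $\tau/4$. Their Kullback–Leibler (KL) divergence is at most their $\chi^2$ divergence, and hence at most $16\epsilon^2/\tau$.

If $D=HY$ with $H\ge0$, the $\rho$-quantile of $D$ is $H\omega$. The expected loss has slope $-(2\omega-1)\epsilon$ on $(0,H)$. So an order $q$ has normalized excess cost at least $\epsilon|\bar q-H\omega|$, where $\bar q$ is the projection of $q$ onto $[0,H]$.

We use two standard testing bounds (Tsybakov 2009, Chapter 2). The two error probabilities of any test, randomized or not, sum to at least $1-\sqrt{\mathrm{KL}/2}$. They also sum to at least $\frac12e^{-\mathrm{KL}}$. Throughout, $X$ is uniform.

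*The term $m^{-\beta/p}$.* Divide the cube into $k^p$ equal cubes with lower corners $z_j$, where $k=\lceil m^{1/p}\rceil$. Fix a smooth $\varphi:\mathbb R^p\to[0,1]$ that has compact support in $(0,1)^p$ and equals 1 on $[1/4,3/4]^p$. Let $H=cB_0k^{-\beta}$ and $\epsilon=\tau/8$.

Given $\omega\in\{0,1\}^{k^p}$, set $D=H\varphi(k(X-z_j))Y$ on cube $j$, where $Y$ has the law indexed by $\omega_j$. The quantile function is $H\sum_j\omega_j\varphi(k(x-z_j))$. Its derivatives of order $l\le\lfloor\beta\rfloor+1$ are bounded by $CHk^l$, so it satisfies Assumption 1 for small $c$.

For a given policy, let $\hat\omega_j\in[0,1]$ be the average of $\bar q/H$ over $z_j+k^{-1}[1/4,3/4]^p$. Then
$$\mathcal E\ge2^{-p}\epsilon H\,\Delta,\qquad \Delta=k^{-p}\sum_j|\hat\omega_j-\omega_j|\in[0,1].$$
Two sample laws that differ in one coordinate of $\omega$ have KL divergence at most $nk^{-p}\tau/4\le1/4$. Under the uniform prior on $\omega$, the first testing bound gives $\mathbb E\Delta\ge1/4$. Hence $\mathbb P(\Delta\ge1/8)\ge1/7>\delta$, and this also holds for some fixed $\omega$. On that event, the excess risk is at least $cB_0\min\{b,h\}\min\{1,m^{-\beta/p}\}$.

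*The term $\sqrt{L/m}$.* Let $D=B_0Y$ be independent of $X$, with
$$\epsilon=\frac\tau8\min\Big\{1,\sqrt{\log(1/\delta)/m}\Big\}.$$
The two quantile functions are the constants $0$ and $B_0$. The two sample laws have KL divergence at most $\frac14\log(1/\delta)$. Let $\hat\omega$ be the average of $\bar q/B_0$ over the cube. By the second testing bound, under one of the two laws we have $|\hat\omega-\omega|\ge1/2$ with probability at least $\delta^{1/4}/4>\delta$. On that event, the excess risk is at least
$$(b+h)\epsilon B_0/2\ge cB_0\min\{b,h\}\min\{1,\sqrt{L/m}\}.$$

The larger of the two lower bounds is at least $c\Psi$. ∎

## EC.3. Proofs for Section 5

**Proof of Theorem 4.** By Theorem 1, it suffices to bound $\mathfrak C$ in (i), and $\mathbb E\,\mathfrak C$ in (ii), by $CB_0m^{1-\alpha(\gamma)}$. In both parts $\alpha(\gamma)\le1$. Let $k_*$ be the largest integer with $2^{k_*(p+2\beta\gamma)}\le m$.

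(i) For $p=2\beta$, the bound is Proposition 1. Let $p>2\beta$. A cell $Q\in I^\circ$ of level $k$ has $v_Q<s_Q\le Cv_Q^22^{-k\beta\gamma}$. By (EC.11),
$$\mathfrak C\le Ca_0\Big(\sum_{k\le k_*}2^{k(p/2-\beta)}\sqrt m+\sum_{k>k_*}m2^{-k\beta(1+\gamma)}\Big)\le Ca_0m^{1-\alpha(\gamma)} .$$

(ii) For bounded $m$, the bound follows from Proposition 1. We may therefore assume that $m$ is large enough to ensure $k_*+J<K$.

Let $\mathcal A$ be the event that every cell of level $k_*+J$ contains at least $\kappa n/2$ times its volume in observations. On $\mathcal A$, the same holds at all coarser levels. Lemma EC.1(a), applied after Hölder's inequality or replaced by the standard Chernoff bound $\mathbb P(S<\mathbb ES/2)\le e^{-\mathbb ES/8}$, controls each cell. A union bound then gives
$$\mathbb P(\mathcal A^c)\le Cm\exp\big(-cm^{2\beta\gamma/(p+2\beta\gamma)}\big)\le C/m .$$
On $\mathcal A$, every cell of level $k\le k_*$ has $\sigma_Q\ge cm2^{-k(p+\beta\gamma)}$. At each level, $\sum v_Q^2=m$. Using (EC.11) at the finer levels, we get
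$$\mathfrak C\le Ca_0\Big(\sum_{k\le k_*}2^{k(p+\beta\gamma-\beta)}+\sum_{k>k_*}2^{k(p/2-\beta)}\sqrt m\Big)\le Ca_0m^{1-\alpha(\gamma)} .$$
On $\mathcal A^c$, Proposition 1 gives $\mathfrak C\le Ca_0\sqrt m$. Taking expectations completes the proof. ∎

**Proof of Proposition 2.** Note that $K'\le K$, and that Lemmas 1 and EC.2 do not require admissibility.

Construct $g^\circ$ on the complete tree as in Step 2 of the proof of Theorem 1. Use the sign $+$ on all leaves if $\rho\ge1/2$, and the sign $-$ otherwise. Only observations with the rarer label then contribute to $V(g^\circ)$. By Lemma EC.1(a), with probability at least $1-e^{-t}$,
$$V(g^\circ)\le4a_{K'}(2m+t).$$

Let $\xi_Q^0=\sup\{|\Xi(u\mathbf 1_Q)|:u\in\mathcal P,\ \|u\|_Q\le1\}$. The argument for (EC.1) gives $\mathbb E_X\xi_Q^0\le\sqrt r\,v_Q$. By Lemma EC.1(b), with probability at least $1-e^{-t}$,
$$|\Xi(\tilde g-g^\circ)|\le2A\sum_Qa_Q\xi_Q^0\le C_\beta\Big(\sum_{k\le K'}a_k\sqrt{r2^{kp}m}+a_0(\sqrt{mt}+t)\Big).$$

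Because $p$ is an integer, $p/2-\beta$ is bounded below by a positive number that depends only on $\beta$. Both $\sum_{k\le K'}a_k\sqrt{r2^{kp}m}$ and $r\sum_Qa_Q$ are therefore at most $C_\beta a_{K'}m$. Since $r\le(p+1)^{\lfloor\beta\rfloor}\le2^{p\beta}$, we also have
$$a_{K'}\le2^\beta a_0(r/m)^{\beta/p}\le C_\beta a_0m^{-\beta/p}.$$
Finally, combine $V(\tilde g)\le V(g^\circ)+|\Xi(\tilde g-g^\circ)|$ with Lemmas EC.2 and 1, taking $t=\log(4/\delta)$. Since $a_0=p^\beta B_0$, the claim follows. ∎
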